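# Quasi-Score Matching for the Spatial Autoregressive Model on Sparse Random Networks: A Necessary and Sufficient Condition and a Degree Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spatial autoregressive (SAR) model is often fitted to large social networks. Liang and Zou (2023) proposed a determinant-free quasi-score matching estimator for this purpose and proved its asymptotic normality for a random weights matrix $W$. Their assumptions exclude exchangeable sparse networks, including the Erdős–Rényi graph. This paper determines exactly when the estimator works on a sparse directed graph in which no unit receives a fixed share of the total weight. In a model with an intercept and nonzero spatial dependence, it is $\sqrt n$-consistent if and only if $\|WW^\top\mathbf 1\|^2=O_P(n)$, and it is then asymptotically normal after studentization. For bounded out-degrees, this condition is a bounded third moment of the in-degrees. We then give a degree-corrected estimator, with the same computational cost, that needs no such condition. Neither result requires relevant regressors or convergence of the information matrix. The proofs use a central limit theorem for linear-quadratic forms with unrestricted columns.

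*Keywords:* Dominant units, mixed normality, random weights matrix, scale-free network, score matching, spatial autoregressive model.

## 1. Introduction

The spatial autoregressive (SAR) model of Cliff and Ord (1973) describes outcomes that influence one another through geography or social ties. For a response $y\in\mathbb R^n$, regressors $X=(x_1,\dots,x_n)^\top\in\mathbb R^{n\times p}$ and a weights matrix $W=(w_{ij})_{n\times n}$, it states that
$$y=\lambda_0Wy+X\beta_0+\varepsilon. \tag{1.1}$$
The errors have mean zero and variance $\sigma_0^2$, and the target is $\theta_0=(\lambda_0,\beta_0^\top,\sigma_0^2)^\top$.

The quasi-maximum likelihood estimator (QMLE; Lee, 2004) involves $\det(I-\lambda W)$, which is costly for large $n$. Liang and Zou (2023), henceforth LZ, avoided the determinant by adapting the score matching method of Hyvärinen (2005). Their main result, Theorem 3, gives asymptotic normality when $W$ and $X$ are random.

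That theorem assumes that $\sum_j(\mathrm E|w_{ij}|^q)^{1/q}$ is bounded for some $q>2$. On a sparse network with exchangeable units, this sum grows at least like $\sqrt n$; see Section 4. The theorem therefore does not cover the Bernoulli and stochastic block designs simulated by LZ. It also assumes that certain information matrices have nonsingular limits, and its rank condition excludes $\beta_0=0$.

This paper improves the theorem in three ways.

(I) We prove it under weaker assumptions, which bound only row sums and require no limits to exist (Theorem 2).

(II) On sparse directed graphs, we show that the estimator of LZ is $\sqrt n$-consistent exactly when $\|WW^\top\mathbf 1\|^2=O_P(n)$ (Theorem 4). The condition fails on scale-free networks with bounded out-degrees and in-degree tail index between one and three. One unit with many more than $n^{1/3}$ followers can also violate it.

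(III) We remove the condition by dividing the $j$th term of the criterion by one plus the $j$th column sum of $W$. The corrected estimator is $\sqrt n$-consistent and, after studentization, asymptotically normal on every sparse network in which no unit receives a fixed share of the weight (Theorem 3). Identification and nonsingularity of the variance are proved from the structure of the network.

As a complement, Theorem 5 recovers the efficiency of the QMLE at nearly linear cost.

The closest work on unbounded column sums is that of Pesaran and Yang (2021) and Lee, Yang and Yu (2023). They extend the central limit theorem (CLT) of Kelejian and Prucha (2001) and apply it to moment and likelihood estimators under identification assumptions. The latter paper allows column sums of order $n^\delta$ with $\delta<1$. Kuersteiner and Prucha (2020) obtain mixed normal limits with random weights. Jiang et al. (2025) give limit theorems for nonlinear network processes under bounds on the total influence of the errors. Li and Lunde (2026) treat sample means on graphons whose degrees are at least logarithmic.

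Our CLT restricts no column. Its proof separates the units of high influence from the rest, as Bhattacharya et al. (2024) do for quadratic forms with binary coefficients. Weighted score matching goes back to Hyvärinen (2007), and Koehler, Heckett and Risteski (2023) showed that score matching can be very inefficient for independent data. The least squares estimator of Huang et al. (2019) also downweights popular units, with a different criterion and different weights. We know of no earlier necessary and sufficient condition for the estimator of LZ.

Section 2 defines the estimators and Section 3 states the results. Section 4 gives examples and Section 5 concludes. Proofs are in the supplementary material after the references.

## 2. Degree-Corrected Quasi-Score Matching Estimation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the usual vector norms and the matrix norms they induce. The matrix $|A|$ is the entrywise absolute value of $A$. Positive constants $C$ and $\gamma$ may change from line to line, and $p$ is fixed.

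Let $\mathcal F=\sigma(X,W)$, let $m_n$ be the number of nonzero entries of $W$, and put
$$c_j=\sum_i|w_{ij}|,\qquad S(\lambda)=I-\lambda W,\qquad S_0=S(\lambda_0),\qquad G_0=WS_0^{-1}.$$

With $e(\theta)=S(\lambda)y-X\beta$, the negative gradient in $y$ of the Gaussian log-density is $\psi(\theta)=\sigma^{-2}S(\lambda)^\top e(\theta)$. Take $\Omega=\mathrm{diag}(\omega_1,\dots,\omega_n)$ with positive entries that depend only on $W$, and let $P(\lambda)=S(\lambda)\Omega S(\lambda)^\top$. The weighted score matching criterion is
$$D_n(\theta)=\tfrac12\psi(\theta)^\top\Omega\psi(\theta)-\sigma^{-2}\,\mathrm{tr}\,P(\lambda). \tag{2.1}$$
Let $\hat\theta$ be any minimizer over $\Lambda\times\mathbb R^p\times(0,\infty)$. If none exists, we set $\|\hat\theta-\theta_0\|=\infty$.

The choice $\Omega=I$ gives the estimator of LZ, denoted by $\hat\theta_{\rm S}$. The *degree-corrected estimator* $\hat\theta_{\rm C}$ uses
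$$\omega_j=1/(1+c_j). \tag{2.2}$$
To see the reason for this choice, define
$$K=(I+|W|)\,\Omega\,(I+|W|)^\top,\qquad k=K\mathbf 1 .$$
For $|\lambda|\le1$ we have $|P(\lambda)|\le K$ entrywise, so $k_i$ bounds the total weight given to the $i$th residual. When $\Omega=I$, this weight is large for every follower of a popular unit. Under (2.2), $k=(I+|W|)\mathbf 1$. Hence $\|W\|_\infty\le1$ implies $k_i\le2$ and $\|P(\lambda)\|\le2$, whatever the column sums are.

For given $\lambda$, the criterion is minimized by
$$\hat\beta(\lambda)=\{X^\top P(\lambda)X\}^{-1}X^\top P(\lambda)S(\lambda)y,\qquad \hat\sigma^2(\lambda)=\frac{\hat e^\top P(\lambda)\hat e}{\mathrm{tr}\,P(\lambda)},$$
where $\hat e=S(\lambda)y-X\hat\beta(\lambda)$. Then $\hat\lambda$ maximizes $\mathrm{tr}\,P(\lambda)/\hat\sigma^2(\lambda)$.

The data enter only through the weighted inner products of $y$, $(W+W^\top)y$, $W^\top Wy$, $X$ and $W^\top X$, and through the three coefficients of $\mathrm{tr}\,P(\lambda)$. These take $O(n+m_n)$ operations, after which each evaluation of the criterion takes $O(1)$. The correction therefore leaves the order of the cost unchanged.

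## 3. Theoretical Results

The analysis starts from an exact identity. Put $\vartheta=\sigma_0^2\sigma^{-2}(\theta-\theta_0)=(\vartheta_1,\vartheta_2^\top,\vartheta_3)^\top$ and
$$Z(\lambda)=\sigma_0^{-2}\left(S(\lambda)^\top Wy+W^\top\varepsilon,\ \ S(\lambda)^\top X,\ \ \sigma_0^{-2}S_0^\top\varepsilon\right).$$
Substituting (1.1) gives $\psi(\theta)-\psi(\theta_0)=-Z(\lambda)\vartheta$. If the errors have conditional mean zero and conditional covariance $\sigma_0^2I$, then $\mathrm E[\psi(\theta_0)^\top\Omega\psi(\theta)\mid\mathcal F]=\sigma^{-2}\mathrm{tr}\,P(\lambda)$. Consequently,
$$D_n(\theta)-D_n(\theta_0)=\frac n2\vartheta^\top U_n(\lambda)\vartheta-\sqrt n\,\vartheta^\top s_n(\lambda), \tag{3.1}$$
where
$$U_n(\lambda)=\frac{Z(\lambda)^\top\Omega Z(\lambda)}n,\qquad s_n(\lambda)=\frac{Z(\lambda)^\top\Omega S_0^\top\varepsilon-\mathrm E[Z(\lambda)^\top\Omega S_0^\top\varepsilon\mid\mathcal F]}{\sigma_0^2\sqrt n}.$$
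Both are polynomials in $\lambda$. We first study Gram matrices and linear-quadratic forms of this kind.

### 3.1 Limit Theorems for Linear-Quadratic Forms with Unrestricted Columns

Let $b_i,a_{ij}\in\mathbb R^d$ and $b_i',a_{ij}'\in\mathbb R^{d'}$ be $\mathcal F$-measurable, with $d$ and $d'$ fixed. We use the following conditions.

**(C1)** Given $\mathcal F$, the $\varepsilon_i$ are independent, with mean zero and variances $\sigma_i^2$. For a fixed $\eta>0$, the quantities $\kappa_i=\max\{1,(\mathrm E[|\varepsilon_i|^{4+\eta}\mid\mathcal F])^{1/(4+\eta)}\}$ are finite.

**(C2)** There are $\mathcal F$-measurable $R_i\ge1$ such that $\kappa_i(\|b_i\|+\sum_j\|a_{ij}\|\kappa_j)\le CR_i$ and
$$\sum_iR_i^2=O_P(n),\qquad \max_iR_i^2=o_P(n). \tag{3.2}$$
In addition, $\sum_i(\|b_i'\|+\sum_j\|a_{ij}'\|\kappa_j)^2=O_P(n)$.

**(C3)** $\max_j\kappa_j^2\sum_i(\kappa_i^2\|a_{ij}\|^2+\|a'_{ij}\|^2)=o_P(n)$.

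We do not symmetrize $(a_{ij})$, because that would turn large columns into large rows. Put
$$f_i=b_i+\sum_ja_{ij}\varepsilon_j,\qquad z_i=b_i'+\sum_ja_{ij}'\varepsilon_j,\qquad \xi_i=\varepsilon_if_i-\sigma_i^2a_{ii},$$
and define
$$s_n=\frac1{\sqrt n}\sum_i\xi_i,\quad U_n=\frac1n\sum_iz_iz_i^\top,\quad V_n=\frac1n\sum_i\xi_i\xi_i^\top+\frac1n\sum_{i\ne j}\sigma_i^2\sigma_j^2a_{ij}a_{ji}^\top. \tag{3.3}$$

**Theorem 1.** *(i) Under (C1) and (C2), the sequence $(s_n,U_n,V_n)$ is tight. Every subsequential limit has the law of $(V^{1/2}\mathcal N,U,V)$, where $V$ is positive semidefinite and $\mathcal N\sim N(0,I_d)$ is independent of $(U,V)$.*

*(ii) If (C3) also holds, then $U_n=\mathrm E[U_n\mid\mathcal F]+o_P(1)$ and $V_n=\mathrm{Cov}[s_n\mid\mathcal F]+o_P(1)$.*

Without (C3), a single error can affect $U_n$ and $V_n$ in the limit. This is why we normalize by realized quantities instead of their expectations.

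### 3.2 Asymptotic Results for the Weighted and Corrected Estimators

Let $z_i^\top$ and $f_i^\top$ be the rows of $\Omega^{1/2}Z(\lambda_0)$ and $\sigma_0^{-2}S_0\Omega Z(\lambda_0)$, respectively. Then (3.3) gives $s_n=s_n(\lambda_0)$ and $U_n=U_n(\lambda_0)$. With $P_0=P(\lambda_0)$, the coefficients in $V_n$ are
$$a_{ij}=\sigma_0^{-4}\left([P_0G_0+S_0\Omega W^\top]_{ij},\ 0_p^\top,\ \sigma_0^{-2}[P_0]_{ij}\right)^\top .$$
Let $\Sigma_n=U_n^{-1}V_nU_n^{-1}$. Its sample version $\hat\Sigma_n$ replaces $\theta_0$ by $\hat\theta$ and $\varepsilon$ by $e(\hat\theta)$.

**Assumption 1.** Condition (C1) holds with $\sigma_i^2=\sigma_0^2$. The set $\Lambda$ is compact, $\lambda_0$ is in its interior, and $S_0$ is nonsingular almost surely.

**Assumption 2.** Let $r=(I+|G_0|)(\kappa_j+\|x_j\|)_{j\le n}$. Then $R_i=r_i+\kappa_i(Kr)_i$ satisfies (3.2).

**Assumption 3.** $\sup_{\lambda\in\Lambda}\|U_n(\lambda)^{-1}\|=O_P(1)$.

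Assumption 2 concerns realized row sums, and Assumption 3 excludes collinearity among the columns of $Z(\lambda)$.

**Theorem 2.** *(i) Under Assumptions 1–3, $\sqrt n(\hat\theta-\theta_0)=U_n^{-1}s_n+o_P(1)$. The sequence $(\sqrt n(\hat\theta-\theta_0),\Sigma_n)$ is tight, and every subsequential limit has the law of $(\Sigma^{1/2}\mathcal N,\Sigma)$, with $\mathcal N$ standard normal and independent of $\Sigma$.*

*(ii) Assumptions 1–5 of LZ imply Assumptions 1–3 above for $\Omega=I$, and $\Sigma_n$ then converges in probability to the covariance matrix in their Theorem 3.*

Thus the main theorem of LZ is a special case. We now replace Assumptions 2 and 3 by primitive conditions.

**Assumption 4.** We have $\|W\|_\infty\le1$ and $\Lambda\subset[-\rho,\rho]$ for some $\rho\in(0,1)$. Also, $(X^\top X/n)^{-1}=O_P(1)$. For all $i$, almost surely,
$$\kappa_i\le C,\qquad \mathrm E[\|x_i\|^{2+\eta}\mid W]\le C,\qquad \mathrm{Cov}[(\varepsilon_i,\varepsilon_i^2)^\top\mid\mathcal F]\succeq\gamma I_2 .$$

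The regressors may depend on one another and on $W$. The last inequality keeps the errors away from two-point laws, for which the limiting covariance can be singular.

**Assumption 5.** The matrix $W$ is nonnegative with zero diagonal, and each row sums to zero or one. Moreover,
$$m_n=O_P(n),\qquad n\Big/\sum_jc_j=O_P(1),\qquad \max_jc_j=o_P(n).$$

In words, the average degree is bounded, a positive fraction of the units nominate someone, and nobody receives a fixed share of the weight. No model for the formation of the network is assumed. The column sums of $G_0$ may still be of order $n$.

The last requirement cannot simply be deleted. If all other units nominate only unit 1, then $Wy$ is proportional to the intercept outside one row.

For dense or signed weights, we can use the rank condition of Lee (2004) instead.

**Assumption 5′.** $\|G_0\|_1=o_P(n)$ and $\{n^{-1}(G_0X\beta_0,X)^\top(G_0X\beta_0,X)\}^{-1}=O_P(1)$.

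**Theorem 3.** *Suppose that Assumptions 1 and 4 hold, together with Assumption 5 or 5′. Then $\hat\theta=\hat\theta_{\rm C}$ satisfies*
$$\sqrt n(\hat\theta-\theta_0)=O_P(1),\qquad \hat\Sigma_n^{-1/2}\sqrt n(\hat\theta-\theta_0)\stackrel d\longrightarrow N(0,I_{p+2}). \tag{3.4}$$
*The $t$-ratio of each coordinate is asymptotically standard normal.*

Under Assumption 5, the theorem holds for every $\beta_0$, including zero. It therefore covers models with no relevant instruments for $Wy$.

### 3.3 The Exact Condition for the Uncorrected Estimator

In this subsection $\Omega=I$, so that $k=(I+W)(I+W)^\top\mathbf 1$. Define
$$\mu=\frac1n\sum_ik_i=\frac1n\sum_j(1+c_j)^2,\qquad \nu=\frac1n\sum_ik_i^2,\qquad \varphi=\frac1n\|WW^\top\|_F^2 .$$

**Theorem 4.** *Let $W$ be the row-normalized adjacency matrix of a random directed graph, and let Assumptions 1, 4 and 5 hold. Suppose that $X$ contains an intercept and $\lambda_0\ne0$.*

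*(i) The following statements are equivalent:*

- *(a) $\|WW^\top\mathbf 1\|^2=O_P(n)$;*
- *(b) $\sqrt n(\hat\theta_{\rm S}-\theta_0)=O_P(1)$;*
- *(c) $\hat\theta_{\rm S}$ satisfies (3.4).*

*(ii) There are constants $C,\gamma>0$, independent of $n$ and $W$, such that for each of $T=\varphi^{1/2}$ and $T=\nu^{1/2}/\mu$,*
$$\mathrm P\left(\sqrt n\,\|\hat\theta_{\rm S}-\theta_0\|\ge\gamma T\ \middle|\ W\right)\ge\gamma\qquad\text{on }\{T\ge C\}.$$

*(iii) If $\mu=O_P(1)$, then $\sqrt n(\hat\theta_{\rm S}-\theta_0)=O_P(\nu^{1/2})$, which matches (ii).*

Jensen's inequality gives $\|WW^\top\mathbf 1\|^2\le\sum_jc_j^3$. If each unit makes at most $\bar d$ nominations, then also
$$\|WW^\top\mathbf 1\|^2\ge\sum_{i,j}w_{ij}^2c_j^2\ge\bar d^{-1}\sum_jc_j^3 .$$
For such networks, condition (a) says exactly that *the empirical third moment of the in-degrees is bounded in probability*. The survey analyzed by LZ has this design, with $\bar d=10$.

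### 3.4 Improving Asymptotic Efficiency

The efficiency improvement in Theorem 4 of LZ leaves $\hat\lambda$ unchanged. Starting from $\hat\theta_{\rm C}$, we can improve all coordinates by combining two known devices: a Newton step (see Gupta, 2023) and a simulated log-determinant (Barry and Pace, 1999). As in Cohen-Steiner et al. (2018), we estimate traces by random walks.

A walk starts at a uniformly chosen unit, moves from $i$ to $j$ with probability $|w_{ij}|$, and is killed with the remaining probability. After $l$ steps it scores the product of the signs of its edges if it is back at its start, and zero otherwise. The expected score is $\pi_l=n^{-1}\mathrm{tr}\,W^l$.

Choose a nonrandom budget $B=B_n\ge1$. For $l\le l_n=\lceil\log n/\log(1/\rho)\rceil$, let $\hat\pi_l$ average $\lceil nB\rho^l\rceil$ independent scores. In the Gaussian log-likelihood $\ell_n$, replace $\log\det S(\lambda)$ by $-n\sum_{l\le l_n}\hat\pi_l\lambda^l/l$. Let $\hat\theta^+$ be the result of one Newton step for this function from $\hat\theta_{\rm C}$. With alias tables for the rows of $W$, the step takes $O(m_n+nB)$ operations.

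**Theorem 5.** *Under the assumptions of Theorem 3, with probability tending to one the exact likelihood equations have a root $\tilde\theta=\theta_0+O_P(n^{-1/2})$. Any consistent root equals $\tilde\theta$ with probability tending to one, and*
$$\sqrt n(\hat\theta^+-\tilde\theta)=O_P(B^{-1/2}+n^{-1/2}).$$

Thus, whenever the QMLE is consistent, $\hat\theta^+$ is asymptotically equivalent to it if $B\to\infty$, however slowly.

## 4. Examples

Assumptions 1 and 4 are in force throughout this section.

**Exchangeable networks.** Under Assumption 5, $\|W\|_F^2\ge(\sum_jc_j)^2/m_n$, so $\mathrm E\|W\|_F^2\ge\gamma n$ for large $n$. If the law of $W$ is invariant under relabeling, then $\mathrm Ew_{ij}^2\ge\gamma/n$ for all $i\ne j$. Hence $\sum_j(\mathrm Ew_{ij}^2)^{1/2}\ge\gamma\sqrt n$, and Assumption 2 of LZ fails.

In the Bernoulli and stochastic block designs of their Section 4, the in-degrees have bounded third moments and Assumption 5 holds. Theorem 4 therefore proves (3.4) for their estimator in both designs.

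**Scale-free networks.** Suppose that the out-degrees are bounded and that the $j$th largest in-degree is of order $(n/j)^{1/\alpha}$, uniformly in $j$, with $\alpha>1$. Then $\mu$ and $\nu$ have the orders of the second and third in-degree moments. Theorems 3 and 4 give the following orders of the estimation error, where lower bounds hold with probability bounded away from zero.

| Tail index | Error of $\hat\theta_{\rm S}$ | Error of $\hat\theta_{\rm C}$ |
|---|---|---|
| $\alpha>3$ | $n^{-1/2}$ | $n^{-1/2}$ |
| $\alpha=3$ | $(\log n/n)^{1/2}$ | $n^{-1/2}$ |
| $2<\alpha<3$ | $n^{3/(2\alpha)-1}$ | $n^{-1/2}$ |
| $1<\alpha<2$ | at least $n^{-1/(2\alpha)}$ | $n^{-1/2}$ |

**One popular unit.** Let units $1,\dots,n-L$ form a directed cycle, and let the other $L$ units nominate only unit 1. Take $X=\mathbf 1$, $\beta_0=0$, $\lambda_0\ne0$ and standard normal errors. If $L/n^{1/3}\to\infty$ and $L/n^{1/2}\to0$, Section S.7 shows that
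$$\frac n{L^{3/2}}(\hat\lambda_{\rm S}-\lambda_0)\stackrel d\longrightarrow\frac{\lambda_0^2(1+\lambda_0^2)}{2(1-\lambda_0^2)^{3/2}}\,\mathcal N_1\mathcal N_2, \tag{4.1}$$
where $\mathcal N_1$ and $\mathcal N_2$ are independent standard normal variables. The failure thus affects the spatial coefficient itself, and hence also the efficiency improved estimator of LZ. The corrected estimator satisfies (3.4) on this network.

## 5. Conclusion

On sparse graphs, the validity of quasi-score matching is decided by $n^{-1}\|WW^\top\mathbf 1\|^2$, which can be computed before the model is fitted. A degree correction removes the need for this quantity to be bounded.

Some limitations remain. As in LZ, the errors have a common variance, and the covariance estimate involves $S(\hat\lambda)^{-1}$, so our cost statements concern the point estimates. We have not shown that the lower bounds in Theorem 4 give the exact rate when $\mu\to\infty$. We also report no numerical study.

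## References

Barry, R. P. and Pace, R. K. (1999). Monte Carlo estimates of the log determinant of large sparse matrices. *Linear Algebra and its Applications*, 289, 41–54.

Bhattacharya, B. B., Das, S., Mukherjee, S. and Mukherjee, S. (2024). Fluctuations of quadratic chaos. *Communications in Mathematical Physics*, 405.

Cliff, A. D. and Ord, J. K. (1973). *Spatial Autocorrelation*. Pion.

Cohen-Steiner, D., Kong, W., Sohler, C. and Valiant, G. (2018). Approximating the spectrum of a graph. *Proceedings of KDD 2018*.

Gupta, A. (2023). Efficient closed-form estimation of large spatial autoregressions. *Journal of Econometrics*, 232, 148–167.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Huang, D., Lan, W., Zhang, H. H. and Wang, H. (2019). Least squares estimation of spatial autoregressive models for large-scale social networks. *Electronic Journal of Statistics*, 13, 1135–1165.

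Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6, 695–709.

Hyvärinen, A. (2007). Some extensions of score matching. *Computational Statistics & Data Analysis*, 51, 2499–2512.

Jiang, W., Wang, Y., Wu, Z. and Xu, X. (2025). Limit theorems for network data without metric structure. arXiv:2511.17928.

Kelejian, H. H. and Prucha, I. R. (2001). On the asymptotic distribution of the Moran I test statistic with applications. *Journal of Econometrics*, 104, 219–257.

Koehler, F., Heckett, A. and Risteski, A. (2023). Statistical efficiency of score matching: the view from isoperimetry. *Proceedings of ICLR 2023*.

Kuersteiner, G. M. and Prucha, I. R. (2020). Dynamic spatial panel models: networks, common shocks, and sequential exogeneity. *Econometrica*, 88, 2109–2146.

Lee, L.-F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica*, 72, 1899–1925.

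Lee, L.-F., Yang, C. and Yu, J. (2023). QML and efficient GMM estimation of spatial autoregressive models with dominant (popular) units. *Journal of Business & Economic Statistics*, 41, 550–562.

Li, W. and Lunde, R. (2026). Central limit theorems and network-free inference for heterogeneous spatial autoregressions on sparse graphons. arXiv:2610.40630.

Liang, X. and Zou, T. (2023). Quasi-score matching estimation for spatial autoregressive model with random weights matrix and regressors. arXiv:2305.19721.

Pesaran, M. H. and Yang, C. F. (2021). Estimation and inference in spatial models with dominant units. *Journal of Econometrics*, 221, 591–615.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications*, 5, 302–305.

---

# Supplementary Material

## S.1 Preliminaries

Our hypotheses state that finitely many $\mathcal F$-measurable quantities are $O_P(1)$ or $o_P(1)$. On events of probability arbitrarily close to one, these quantities are bounded by constants or by fixed null sequences. It therefore suffices to prove a conditional limit statement along every sequence of realizations in such events. This is what we mean by treating $(X,W)$ as nonrandom. The same argument applies when we condition on a larger $\sigma$-algebra.

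**Lemma 1.** *Let the $\varepsilon_i$ be independent and centered, with $\mathrm E|\varepsilon_i|^{4+\eta}\le C$. For nonrandom $b$ and $A$, put $Q=b^\top\varepsilon+\varepsilon^\top A\varepsilon-\mathrm E(\varepsilon^\top A\varepsilon)$ and $v=\|b\|+\|A\|_F$. Let $q=2+\eta/2$.*

*(i) $(\mathrm E|Q|^q)^{1/q}\le Cv$.*

*(ii) For nonrandom $\tilde b$ and $\tilde A$,*
$$\mathrm{Var}\{(b+A\varepsilon)^\top(\tilde b+\tilde A\varepsilon)\}\le C(\|A\|^2+\|\tilde A\|^2)(\|b\|^2+\|\tilde b\|^2+\|\tilde A\|_F^2).$$

*(iii) If $\mathrm EQ^2\ge\gamma v^2$, then $\mathrm P(Q\le-\gamma'v)\ge\gamma'$ for some $\gamma'>0$ depending only on $\gamma$, $C$ and $\eta$.*

*Proof.* Part (i) is Theorem 2 of Whittle (1960). For (ii), apply (i) with linear coefficient $A^\top\tilde b+\tilde A^\top b$ and matrix $A^\top\tilde A$. For (iii), Hölder's inequality and (i) show that $\mathrm E|Q|$ is at least a constant multiple of $v$. Since $Q$ is centered, its negative part has mean $\mathrm E|Q|/2$. Apply the Paley–Zygmund inequality to that part. ∎

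## S.2 Proof of Theorem 1

Treat the coefficients as nonrandom. Replace $\varepsilon_i$ by $\varepsilon_i/\kappa_i$, and absorb the $\kappa_i$ and the factor $n^{-1/2}$ into the coefficients. Then $\mathrm E|\varepsilon_i|^{4+\eta}\le1$, and the normalizing factors disappear from (3.3). The row bounds $\varrho_i=CR_i/\sqrt n$ satisfy $\sum_i\varrho_i^2\le C$.

*Step 1: influential columns.* Choose $\delta\to0$ with $\delta\ge\max_i\varrho_i$, and let
$$H=\Big\{j:\sum_i(\|a_{ij}\|^2+\|a'_{ij}\|^2)>\delta\Big\},\qquad \mathcal H=\mathcal F\vee\sigma(\varepsilon_j:j\in H).$$
Under (C3), choose $\delta$ so that $H$ is empty. In all cases $|H|\le C/\delta$, so
$$\sum_{i\in H}\varrho_i^2\le C\delta. \tag{S.1}$$

Let $T$ have entries $(\|a_{ij}\|+\|a'_{ij}\|)1(j\notin H)$. The squares of its row sums add to at most $C$, and its columns have norm at most $(2\delta)^{1/2}$. Split a unit vector $v$ into the entries exceeding $t$ in absolute value and the remaining entries. The first part has $\ell_1$-norm at most $1/t$. Therefore $\|Tv\|\le(2\delta)^{1/2}/t+Ct$. Taking $t=\delta^{1/4}$ gives $\|T\|\to0$, while $\|T\|_F\le C$.

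Call a vector $b+A\varepsilon$ *tame* if $b$ is $\mathcal H$-measurable with $\|b\|=O_P(1)$, and $A$ is nonrandom, vanishes on the columns in $H$, and satisfies $|A|\le C(T+T^\top)$ entrywise. By Lemma 1(ii), the inner product of two tame vectors differs from its mean given $\mathcal H$ by $o_P(1)$. Each coordinate of $(z_i)_{i\le n}$ forms a tame vector, so
$$U_n=\mathrm E[U_n\mid\mathcal H]+o_P(1). \tag{S.2}$$

*Step 2: conditional normality.* Let $V_n^H=\mathrm{Cov}[\sum_{i\notin H}\xi_i\mid\mathcal H]$, which is $O_P(1)$. After projecting on a fixed vector, we may take $d=1$. By (S.1) and Lemma 1(i), $\sum_{i\in H}\xi_i=o_P(1)$. The remaining sum is the martingale
$$\sum_{i\notin H}\xi_i=\sum_{i\notin H}\{\alpha_i\varepsilon_i+a_{ii}(\varepsilon_i^2-\sigma_i^2)\},$$
where
$$\alpha_i=b_i+\sum_{j\in H}a_{ij}\varepsilon_j+\sum_{j\notin H,\,j<i}(a_{ij}+a_{ji})\varepsilon_j .$$
Its predictable variation is
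$$\sum_{i\notin H}\{\sigma_i^2\alpha_i^2+2a_{ii}\alpha_i\mathrm E\varepsilon_i^3+a_{ii}^2\mathrm{Var}(\varepsilon_i^2)\}. \tag{S.3}$$
This is a sum of inner products of tame vectors, so it equals $V_n^H+o_P(1)$.

By Lemma 1(i), the $i$th increment has $L^q$-norm at most $C\tau_i$, where $\tau_i^2=\varrho_i^2+\sum_ja_{ji}^2$. We have $\sum_i\tau_i^2\le C$ and $\max_{i\notin H}\tau_i\to0$. Hence Lyapunov's condition holds, and it holds in probability given $\mathcal H$. Apply the martingale CLT (Hall and Heyde, 1980, Corollary 3.1) conditionally on $\mathcal H$, along subsequences on which the variance converges. For general $d$ and every fixed $t$, this gives
$$\mathrm E[\exp(\mathrm it^\top s_n)\mid\mathcal H]-\exp(-t^\top V_n^Ht/2)=o_P(1). \tag{S.4}$$

*Step 3: the realized variance.* By polarization, we may again take $d=1$. For distinct $i,j\notin H$, we have $\mathrm E[\xi_i\xi_j\mid\mathcal H]=\sigma_i^2\sigma_j^2a_{ij}a_{ji}$. The terms of $V_n$ with an index in $H$ total $o_P(1)$, by (S.1) and the Cauchy–Schwarz inequality. It remains to compare $\sum_{i\notin H}\xi_i^2$ with its mean given $\mathcal H$.

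Let $u_i=f_i-a_{ii}\varepsilon_i$, which is independent of $\varepsilon_i$. Then $\xi_i^2$ is a sum of three terms $Y_i\phi_i(\varepsilon_i)$, with $Y_i\in\{u_i^2,a_{ii}u_i,a_{ii}^2\}$ and $|\phi_i(e)|\le C(1+e^4)$. We claim that each $\phi_i(\varepsilon_i)$ can be replaced by its mean, with total error $o_P(1)$.

Truncate $\phi_i$ at level $M$. Since $\sum_i\mathrm E|Y_i|\le C$ and the $\varepsilon_i^4$ are uniformly integrable, the discarded part tends to zero in $L^1$ as $M\to\infty$, uniformly in $n$. After truncation and centering, the $i$th term has Hoeffding components only on sets that contain $i$ and have at most three elements. Each component thus receives contributions from at most three terms. The second moment of the sum is therefore at most
$$CM^2\sum_i\mathrm EY_i^2\le CM^2\sum_i\varrho_i^4\to0,$$
which proves the claim.

After the replacement, we obtain (S.3) with $u_i$ in place of $\alpha_i$. By tameness, this equals $\sum_{i\notin H}\mathrm E[\xi_i^2\mid\mathcal H]+o_P(1)$. Hence
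$$V_n=V_n^H+o_P(1). \tag{S.5}$$

Tightness follows from the moment bounds above. By (S.2) and (S.5), $(U_n,V_n)$ is within $o_P(1)$ of an $\mathcal H$-measurable pair. Multiplying (S.4) by a bounded continuous function of this pair and taking expectations proves (i). When $H$ is empty, (S.2) and (S.5) give (ii). ∎

## S.3 Proof of Theorem 2

**Lemma 2.** *Let Assumptions 1 and 3 hold. Suppose that the coefficients of the polynomial $U_n(\cdot)$ are $O_P(1)$, and that those of $n^{-1/2}s_n(\cdot)$ are $O_P(\epsilon_n)$ with $\epsilon_n=o_P(1)$. Then $\hat\theta$ exists with probability tending to one, and*
$$\hat\theta-\theta_0=n^{-1/2}U_n^{-1}s_n+O_P(\epsilon_n^2).$$

*Proof.* By (3.1) and Assumption 3, $\|\vartheta\|=O_P(\epsilon_n)$ uniformly on $\{\theta:D_n(\theta)\le D_n(\theta_0)\}$. Moreover, $\theta-\theta_0=\vartheta/(1-\vartheta_3/\sigma_0^2)$. With probability tending to one, this set is therefore compact and lies in the interior of the parameter space. A minimizer then exists. Differentiating (3.1) in $\vartheta$, with $\lambda$ a smooth function of $\vartheta$, gives
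$$U_n\hat\vartheta-n^{-1/2}s_n=O_P(\epsilon_n^2).$$
Finally, $\hat\theta-\theta_0=\hat\vartheta+O_P(\epsilon_n^2)$. ∎

*Part (i).* Fix $\lambda$. In each column of $Z(\lambda)$, the matrix multiplying $\varepsilon$ is dominated entrywise by $C(I+|W|)^\top(I+|G_0|)$. The conditional mean of the column is dominated by the same matrix applied to $(\|x_j\|)_{j\le n}$. The rows of $\sigma_0^{-2}S_0\Omega Z(\lambda)$ therefore satisfy the first part of (C2). The rows of $\Omega^{1/2}Z(\lambda)$ satisfy the second part, because $r^\top Kr\le\sum_iR_i^2$.

Thus $U_n(\lambda)$ and $s_n(\lambda)$ are tight for each $\lambda$, and so are their coefficients. Lemma 2 with $\epsilon_n=n^{-1/2}$ and Theorem 1(i) give the result.

*Part (ii).* Assumptions 1–3 of LZ provide exponents $\eta_1>0$, $\eta_2>8/\eta_1$ and $4/(2+\eta_1)<\eta_3<\eta_2$ with the following properties:

- the errors are bounded in $L^{4+\eta_1}$;
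- the regressors are bounded in $L^{(2+\eta_2)(2+\eta_3)/(\eta_2-\eta_3)}$;
- the entrywise $L^{\delta_0(2+\eta_2)}$-norms of $W$ and $L^{\delta_1(2+\eta_2)}$-norms of $S_0^{-1}$ have bounded row and column sums, where $4/\delta_0+2/\delta_1\le1$.

Their Assumption 1 implies ours with $\eta=\eta_1$, and the $\kappa_i$ are bounded in $L^{4+\eta_1}$. Let $M=K(I+|G_0|)$. By the inequalities of Hölder and Minkowski, the entrywise $L^{2+\eta_2}$-norms of $M$ have bounded row and column sums. The restrictions on the exponents give
$$\frac1{2+\eta_2}+\frac2{4+\eta_1}<\frac12,\qquad \frac1{2+\eta_3}+\frac1{4+\eta_1}<\frac12 .$$
Hence both $\kappa_i\sum_jM_{ij}(\kappa_j+\|x_j\|)$ and $\kappa_j\sum_i\kappa_iM_{ij}$ are bounded in $L^{q'}$ for some $q'>2$. The first bound gives Assumption 2, since $r\le Kr$ when $\Omega=I$. The second gives (C3) for every $\lambda$.

By (3.1), their Assumption 4 makes $\mathrm E[U_n\mid\mathcal F]$ and $\mathrm{Cov}[s_n\mid\mathcal F]$ converge to positive definite constants. Theorem 1(ii) then identifies the limit of $\Sigma_n$ as their sandwich matrix.

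It remains to check Assumption 3. Let $U(\cdot)$ be any subsequential limit in law of the polynomial $U_n(\cdot)$. We have just seen that $U(\lambda_0)$ is positive definite. For $\lambda\ne\lambda_0$, Theorem 1(ii) and Jensen's inequality give
$$\vartheta^\top U(\lambda)\vartheta\ge\sigma_0^{-4}\operatorname*{plim}_{n\to\infty}n^{-1}\|S(\lambda)^\top(\vartheta_1G_0X\beta_0+X\vartheta_2)\|^2 .$$
By their Assumption 5, the right side is positive unless $\vartheta_1$ and $\vartheta_2$ both vanish. The last diagonal entry of $U(\lambda)$ does not depend on $\lambda$, so it is positive. Thus $U(\cdot)$ is almost surely positive definite throughout the compact set $\Lambda$. Assumption 3 follows. ∎

## S.4 Proof of Theorem 3

Assumption 4 gives $\|S(\lambda)^{-1}\|_\infty\le(1-\rho)^{-1}$ on $\Lambda$. Put $\zeta_i=|\varepsilon_i|+|(Wy)_i|+\|x_i\|$. Minkowski's inequality yields
$$\mathrm E[r_i^{2+\eta}+\zeta_i^{2+\eta}\mid W]\le C,\qquad \mathrm E[R_i^{2+\eta}\mid W]\le C(1+k_i)^{2+\eta}. \tag{S.6}$$

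For later use, we prove the theorem for all weights such that
$$\omega_j\ge(1+c_j)^{-1},\qquad \|k\|^2=O_P(n),\qquad \max_ik_i^2=o_P(n). \tag{S.7}$$
These include (2.2), for which $k_i\le2$. By (S.6) and (S.7), $\sum_iR_i^2=O_P(n)$ and $\sum_iR_i^{2+\eta}=o_P(n^{1+\eta/2})$. Hence Assumption 2 holds. The next two lemmas establish Assumption 3 and the nonsingularity of $V_n$.

**Lemma 3.** *Under the assumptions of Theorem 3, Assumption 3 holds whenever $\omega_j\ge(1+c_j)^{-1}$ for all $j$.*

*Proof.* The matrix $U_n(\lambda)$ increases with $\Omega$, so we may use (2.2). Treat $(X,W)$ as nonrandom, and let
$$\Phi_n(\lambda,\vartheta)=\{\vartheta^\top U_n(\lambda)\vartheta\}^{1/2}.$$
This is a seminorm in $\vartheta$. On $\Lambda\times\{\|\vartheta\|\le1\}$ it is Lipschitz with an $O_P(1)$ constant. Consequently, the pointwise lower bounds with $o_P(1)$ errors proved below hold uniformly on that set.

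Since $\sum_j(1+c_j)\le2n$ and $\|W^\top v\|_1\le\|v\|_1$, every vector $v$ satisfies
$$\|\Omega^{1/2}v\|\ge(2n)^{-1/2}\|v\|_1,\qquad \|S(\lambda)^\top v\|_1\ge(1-\rho)\|v\|_1. \tag{S.8}$$
By Hölder's inequality, the bounds $\|v\|^2\ge\gamma n$ and $\sum_i|v_i|^{2+\eta}\le Cn$ imply $\|v\|_1\ge\gamma'n$. Applying this to $X\vartheta_2/\|\vartheta_2\|$ gives
$$\Phi_n(\lambda,(0,\vartheta_2,0))\ge\gamma\|\vartheta_2\|. \tag{S.9}$$

Suppose first that Assumption 5 holds. We shall prove that
$$\Phi_n(\lambda,\vartheta)\ge\gamma(|\vartheta_1|+|\vartheta_3|)-o_P(1). \tag{S.10}$$
By (S.9) and the triangle inequality, we also have $\Phi_n\ge\gamma\|\vartheta_2\|-O_P(1)(|\vartheta_1|+|\vartheta_3|)$. Together these bounds keep the infimum of $\Phi_n$ over $\Lambda\times\{\|\vartheta\|=1\}$ away from zero in probability, as required.

*Step 1: a single row identifies $\vartheta_1$ and $\vartheta_3$.* Write $\sigma_0^2Z(\lambda)\vartheta=b+\Delta S_0^{-1}\varepsilon$, where $b=S(\lambda)^\top(\vartheta_1G_0X\beta_0+X\vartheta_2)$ and
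$$\Delta=t_0I-t_1(W+W^\top)+t_2W^\top W.$$
The coefficients are
$$t_0=\vartheta_3/\sigma_0^2,\qquad t_1=\lambda_0t_0-\vartheta_1,\qquad t_2=(\lambda+\lambda_0)t_1-\lambda\lambda_0t_0 .$$
The number $\bar t=\max_l|t_l|$ is comparable to $|\vartheta_1|+|\vartheta_3|$.

Let $\mathcal I$ be the set of units $i$ whose row is nonzero and for which $c_i\le\rho^{-1/2}$. There are $\sum_jc_j$ nonzero rows, so Markov's inequality gives
$$|\mathcal I|\ge(1-\sqrt\rho)\sum_jc_j\ge\gamma n .$$
Fix $i\in\mathcal I$. Let $\Delta_i$ be the $i$th row of $\Delta$, written as a column, and let $q_i=\sum_lw_{li}^2\in[0,c_i]$. The diagonal entry of this row is $t_0+t_2q_i$. Its other entries sum to $-t_1(1+c_i)+t_2(c_i-q_i)$. Hence
$$|t_0|\le\|\Delta_i\|_1+q_i|t_2|,\qquad |t_1|\le\|\Delta_i\|_1+\frac{c_i-q_i}{1+c_i}|t_2| .$$
The formula for $t_2$ now gives
$$|t_2|\le\rho(|t_0|+2|t_1|)\le3\|\Delta_i\|_1+\rho\Big\{q_i+\frac{2(c_i-q_i)}{1+c_i}\Big\}|t_2| .$$
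The expression in braces is affine in $q_i$. Checking $q_i=0$ and $q_i=c_i$ shows that it is at most $\max(1,c_i)\le\rho^{-1/2}$. Thus $(1-\sqrt\rho)|t_2|\le3\|\Delta_i\|_1$, and
$$\|\Delta_i\|_1\ge\gamma\bar t\qquad(i\in\mathcal I). \tag{S.11}$$

*Step 2: localization.* Let $v_i=(v_{ij})_{j\le n}$ be the $i$th row of $\Delta S_0^{-1}$, written as a column. Then $v_i=\Delta_i+\lambda_0W^\top v_i$, so
$$\|\Delta_i\|_1/2\le\|v_i\|_1\le\|\Delta_i\|_1/(1-\rho).$$
For any set $A$, the same equation gives $\sum_{j\notin A}|v_{ij}|\le\sum_{j\notin A}|\Delta_{ij}|+\rho\|v_i\|_1$. Therefore
$$\sum_{j\in A}|v_{ij}|\ge\frac{1-\rho}2\|\Delta_i\|_1-\sum_{j\notin A}|\Delta_{ij}|. \tag{S.12}$$

For $\tau\in(0,1)$, let $W_\tau$ keep only the entries of $W$ that are at least $\tau$. Put $M=(I+W)^\top(I+W)$ and $M_\tau=(I+W_\tau)^\top(I+W_\tau)$. Let $A_i$ be the support of the $i$th row of $M_\tau$. The nonzero entries of $M_\tau$ are at least $\tau^2$, so $|A_i|\le2(1+c_i)/\tau^2$.

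Moreover, $|\Delta|\le\bar tM$ entrywise, and
$$\mathbf 1^\top(M-M_\tau)\mathbf 1=\|(I+W)\mathbf 1\|^2-\|(I+W_\tau)\mathbf 1\|^2\le4\tau m_n .$$
Sum (S.12) over $i\in\mathcal I$ and use (S.11). For a sufficiently small constant $\tau$, this gives
$$\sum_{i\in\mathcal I}\sum_{j\in A_i}|v_{ij}|\ge\gamma n\bar t. \tag{S.13}$$

*Step 3: passage to the sample.* Let $F_{ij}=\mathrm{sign}(v_{ij})$ for $i\in\mathcal I$ and $j\in A_i$, and let $F_{ij}=0$ otherwise. Then $\|F\|_\infty\le C$. Since $M_\tau$ is symmetric, $\|F\|_1\le\max_j|A_j|=o(n)$. It follows that $\|F\|^2=o(n)$ and $\|F\|_F^2\le Cn$.

We also have $\sum_{i\in\mathcal I}(b_i^2+\|v_i\|^2)\le Cn$. Here we use $\|v_i\|_1\le C$ and $\omega_i\ge\gamma$ on $\mathcal I$, together with $\|P(\lambda)\|\le2$. By Lemma 1(i), the form $(F\varepsilon)^\top(b+\Delta S_0^{-1}\varepsilon)$ has variance at most $Cn\|F\|^2=o(n^2)$. Its mean is $\sigma_0^2$ times the left side of (S.13).

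The same variance bound shows that $\|F\varepsilon\|^2\le Cn$ with probability tending to one. Since $F\varepsilon$ is supported on $\mathcal I$, the Cauchy–Schwarz inequality proves (S.10).

*The case of Assumption 5′.* Put $u=\vartheta_1G_0X\beta_0+X\vartheta_2$ and $v=S(\lambda)^{-1}\mathrm{sign}(u)$, so that $\|v\|_\infty\le C$. Then
$$\sigma_0^2v^\top Z(\lambda)\vartheta=\|u\|_1+\{\vartheta_1G_0^\top\mathrm{sign}(u)+\vartheta_1Wv+\sigma_0^{-2}\vartheta_3S_0v\}^\top\varepsilon .$$
The last term has variance at most $Cn(1+\|G_0\|_1)=o(n^2)$. The rank condition, Hölder's inequality and (S.8) give
$$\Phi_n(\lambda,\vartheta)\ge\gamma(|\vartheta_1|+\|\vartheta_2\|)-o_P(1).$$
Also, (S.8) gives $\Phi_n(\lambda,(0,0,1))\ge\gamma\|\varepsilon\|_1/n\ge\gamma'-o_P(1)$. The triangle inequality finishes the proof as before. ∎

For the next lemma, take $H$ and $\mathcal H$ from Section S.2, after appending $((Wy)_i,x_i^\top)^\top$ to $z_i$. Condition (C2) still holds, and (S.1) reads $\sum_{i\in H}R_i^2=o_P(n)$.

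For a vector $v=b+A\varepsilon$ with $\mathcal F$-measurable coefficients, let $\bar v$ be the restriction of $\mathrm E[v\mid\mathcal H]$ to $H^c$. Let $A^v$ be the symmetric part of the $H^c\times H^c$ block of $A$. Define
$$\mathcal Q(v)=n^{-1}(\|\bar v\|^2+\|A^v\|_F^2).$$
For a unit vector $h=(h_1,h_2^\top,h_3)^\top$, put
$$f=\sigma_0^{-2}S_0\Omega Z(\lambda_0)h,\qquad g=\sigma_0^{-2}\{h_1(Wy+G_0^\top\varepsilon)+Xh_2+\sigma_0^{-2}h_3\varepsilon\}.$$

**Lemma 4.** *Under the assumptions of Theorem 3 and (S.7), both $\inf_h\mathcal Q(f)$ and $\inf_h\mathcal Q(g)$ are bounded away from zero in probability. Moreover, $V_n^{-1}=O_P(1)$.*

*Proof.* We have $S_0^\top g=Z(\lambda_0)h$, so $h^\top U_nh=\sigma_0^2g^\top f/n$. Uniformly in $h$, the means given $\mathcal H$ of $\|f\|^2$ and $\|g\|^2$ are $O_P(n)$, while that of $\sum_{i\in H}f_i^2$ is $o_P(n)$. The matrix multiplying $\varepsilon$ in $g$ is symmetric. Therefore, uniformly in $h$,
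$$h^\top\mathrm E[U_n\mid\mathcal H]h=\frac{\sigma_0^2}n\{\bar g^\top\bar f+\sigma_0^2\mathrm{tr}(A^gA^f)\}+o_P(1)\le C\{\mathcal Q(f)\mathcal Q(g)\}^{1/2}+o_P(1).$$

Let $Y$ be the smallest eigenvalue of $U_n$. The left side is at least $\mathrm E[Y\mid\mathcal H]$. This is bounded away from zero in probability, by Lemma 3 and the inequality
$$\mathrm P(Y>\epsilon,\ \mathrm E[Y\mid\mathcal H]\le\epsilon^2)\le\epsilon .$$
Since $\mathcal Q(f)$ and $\mathcal Q(g)$ are uniformly $O_P(1)$, the first claim follows.

Finally,
$$h^\top V_n^Hh=\frac1n\sum_{i\notin H}\mathrm{Var}[\bar f_i\varepsilon_i+A^f_{ii}\varepsilon_i^2\mid\mathcal H]+\frac{2\sigma_0^4}n\sum_{i\ne j}(A^f_{ij})^2\ge\gamma\mathcal Q(f)$$
by Assumption 4. Now apply (S.5). ∎

*Completion of the proof.* Theorem 2 and Lemmas 3 and 4 give all the assertions with $\Sigma_n$ in place of $\hat\Sigma_n$. It remains to show that $\hat\Sigma_n-\Sigma_n=o_P(1)$.

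Near $\theta_0$, the sample versions of $\varepsilon_i$ and $f_i$, and their derivatives in $\theta$, are bounded by $C\zeta_i$ and $C(K\zeta)_i$, respectively. The $i$th absolute row sums of $(a_{ij})$ and of its derivative are at most $Ck_i$. Hence
$$\|\hat\xi_i-\xi_i\|\le C\|\hat\theta-\theta_0\|\{\zeta_i(K\zeta)_i+k_i\}.$$
By (S.6) and (S.7), $\max_i\zeta_i=o_P(\sqrt n)$ and $\|K\zeta\|^2=O_P(n)$. Thus $n^{-1}\sum_i\|\hat\xi_i-\xi_i\|^2=o_P(1)$. Similarly,
$$\sum_{i,j}\|\hat a_{ij}-a_{ij}\|^2+\sum_i\|\hat z_i-z_i\|^2\le C\|\hat\theta-\theta_0\|^2(\|k\|^2+\zeta^\top K\zeta)=O_P(1).$$
By the Cauchy–Schwarz inequality, the sample versions of $U_n$ and $V_n$ differ from them by $o_P(1)$. ∎

## S.5 Proof of Theorem 4

Here $\Omega=I$ and $\hat\theta=\hat\theta_{\rm S}$. Write $c=W^\top\mathbf 1$ and $q_j=\sum_iw_{ij}^2$. We have
$$k=\mathbf 1+W\mathbf 1+c+Wc,\qquad \|c\|^2=\mathbf 1^\top Wc\le\sqrt n\,\|Wc\|.$$
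Thus (a) is equivalent to $\nu=O_P(1)$. Note also that $1\le\mu\le\nu^{1/2}$.

*Proof that (a) implies (c).* Let $d_i$ be the out-degree of unit $i$. Summing over the followers of $j$, Hölder's inequality gives
$$c_j=\sum_{i\to j}d_i^{-1}\le\Big(\sum_{i\to j}d_i^{-2}\Big)^{2/3}\Big(\sum_{i\to j}d_i\Big)^{1/3}\le q_j^{2/3}m_n^{1/3}.$$
Also, $q_jc_j^2\le\|Wc\|^2$. Therefore $\max_jc_j^7\le m_n\|Wc\|^4=O_P(n^3)$, and
$$\max_ik_i\le2+2\max_jc_j=O_P(n^{3/7}).$$
Hence (S.7) holds, and Section S.4 gives (c). Clearly (c) implies (b).

*Proof of (ii) for $T=\varphi^{1/2}$.* The first-order condition in $\sigma^2$ gives $D_n(\hat\theta)=-\mathrm{tr}\,P(\hat\lambda)/(2\hat\sigma^2)$. On the other hand,
$$D_n(\theta_0)=-\frac{\mathrm{tr}\,P_0}{2\sigma_0^2}+\frac Q{2\sigma_0^4},\qquad Q=\varepsilon^\top P_0\varepsilon-\sigma_0^2\mathrm{tr}\,P_0 .$$
Here $\mathrm{tr}\,P(\lambda)=n+\lambda^2\|W\|_F^2$ and $\|W\|_F^2\le n$. The inequality $D_n(\hat\theta)\le D_n(\theta_0)$ therefore implies
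$$-Q\le Cn\|\hat\theta-\theta_0\|\qquad\text{whenever }\|\hat\theta-\theta_0\|\le\sigma_0^2/2. \tag{S.14}$$

Since $\|P_0-\lambda_0^2WW^\top\|_F\le3\sqrt n$, we have $\|P_0\|_F\ge\gamma(n\varphi)^{1/2}$ once $\varphi$ exceeds a constant. Assumption 4 gives $\mathrm{Var}[Q\mid\mathcal F]\ge\gamma\|P_0\|_F^2$. By Lemma 1(iii), $-Q\ge\gamma(n\varphi)^{1/2}$ with conditional probability at least $\gamma$.

On that event, (S.14) gives the desired bound if $\|\hat\theta-\theta_0\|\le\sigma_0^2/2$. Otherwise the bound holds because $\varphi\le n$.

*Proof of (ii) for $T=\nu^{1/2}/\mu$.* The first-order condition for the intercept is $\mathbf 1^\top P(\hat\lambda)e(\hat\theta)=0$. Entrywise,
$$|P(\lambda)\mathbf 1|\le k,\qquad |P(\lambda)\mathbf 1-P_0\mathbf 1|\le2|\lambda-\lambda_0|k .$$
It follows that
$$|\mathbf 1^\top P_0\varepsilon|\le2\|\hat\theta-\theta_0\|\,k^\top\zeta. \tag{S.15}$$

Next,
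$$\|P_0\mathbf 1-\lambda_0^2k\|\le3\|\mathbf 1+c\|=3(n\mu)^{1/2}\le3n^{1/2}\nu^{1/4}.$$
If $T$ is large, then so is $\nu$, and $\|P_0\mathbf 1\|\ge\gamma(n\nu)^{1/2}$. By Lemma 1(iii), the left side of (S.15) is at least $\gamma_1(n\nu)^{1/2}$ with conditional probability at least $\gamma_1$, for some constant $\gamma_1>0$.

By (S.6) and Markov's inequality, $\mathrm P(k^\top\zeta>Cn\mu\mid W)\le\gamma_1/2$ for large $C$. Intersecting the two events proves the bound.

*Proof that (b) implies (a).* By (ii), statement (b) forces $\varphi=O_P(1)$ and $\nu^{1/2}/\mu=O_P(1)$. It therefore suffices to prove the following deterministic claim: if
$$m_n\le Ln,\qquad \varphi\le L,\qquad \nu^{1/2}\le L\mu,$$
then $\mu$, and hence $\nu$, is bounded by a function of $L$.

By the Paley–Zygmund inequality, at least $n/(4L^2)$ units have $k_i\ge\mu/2$. At most $n/(16L^2)$ units have $d_i>16L^3$, and at most $n/(16L^2)$ have $c_i>16L^2$. After discarding these, at least $n/(8L^2)$ units remain.

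We may suppose that $\mu\ge8+64L^2$. Each remaining unit then has $(Wc)_i\ge\mu/4$. It therefore nominates a member of $J=\{j:c_j\ge\mu/4\}$, with weight at least $(16L^3)^{-1}$. Thus $\sum_{j\in J}q_j\ge2^{-11}L^{-8}n$, while $|J|\le4n/\mu$. Consequently,
$$Ln\ge\|W^\top W\|_F^2\ge\sum_{j\in J}q_j^2\ge\frac{(\sum_{j\in J}q_j)^2}{|J|}\ge2^{-24}L^{-16}n\mu .$$
This proves the claim, and with it part (i).

*Proof of (iii).* By (S.6) and the entrywise bounds in Section S.3, the coefficients of $U_n(\cdot)$ are $O_P(\mu)$. By Lemma 1(i), those of $s_n(\cdot)$ are $O_P(\nu^{1/2})$. Moreover,
$$\nu\le\mu\max_ik_i\le2\mu(n\mu)^{1/2}=o_P(n).$$
Lemma 3 gives Assumption 3, so Lemma 2 applies with $\epsilon_n=(\nu/n)^{1/2}$. ∎

## S.6 Proof of Theorem 5

Let $J_n=-n^{-1}\partial^2\ell_n(\theta_0)/\partial\theta\,\partial\theta^\top$. Direct differentiation and Lemma 1(i) give, uniformly over unit vectors $h$,
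$$h^\top J_nh=\frac{\|h_1Wy+Xh_2\|^2}{n\sigma_0^2}+\frac{h_1^2\,\mathrm{tr}\,G_0^2}n+\frac{2h_1h_3\,\mathrm{tr}\,G_0}{n\sigma_0^2}+\frac{h_3^2}{2\sigma_0^4}+o_P(1).$$
Use the set $H$ of Lemma 4. By (S.2), the first term may be replaced by its mean given $\mathcal H$. Since $\sum_{i\in H}r_i^2=o_P(n)$, the rows of $G_0$, $X$ and $I$ indexed by $H$ are negligible. Expanding the squares then shows that
$$h^\top J_nh=\frac{\sigma_0^2}n\|\bar g\|^2+\frac{\sigma_0^4}{2n}\|A^g\|_F^2+o_P(1).$$
By Lemma 4, the smallest eigenvalue of $J_n$ is positive and bounded away from zero in probability.

The gradient of $\ell_n/n$ at $\theta_0$ is $O_P(n^{-1/2})$, by Lemma 1(i). Its third derivatives are uniformly $O_P(1)$ near $\theta_0$, because $|\pi_l|\le1$. Thus $\ell_n$ is strictly concave on any shrinking ball around $\theta_0$, with probability tending to one. Taylor expansion gives the existence, rate and uniqueness of $\tilde\theta$. It also shows that an exact Newton step from $\hat\theta_{\rm C}$ equals $\tilde\theta+O_P(n^{-1})$.

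Each walk scores at most one in absolute value, so $\mathrm E|\hat\pi_l-\pi_l|\le(nB\rho^l)^{-1/2}$. The supremum over $\Lambda$ of the error in the gradient of $\ell_n/n$ therefore has mean at most
$$\sum_{l\le l_n}\rho^{l-1}(nB\rho^l)^{-1/2}+\sum_{l>l_n}\rho^{l-1}=O\{(nB)^{-1/2}+n^{-1}\}.$$
The same calculation bounds the error in the Hessian by $O_P(n^{-1/2})$. The simulated and exact steps thus differ by $O_P\{(nB)^{-1/2}+n^{-1}\}$, which proves the theorem. The number of walk steps is $\sum_{l\le l_n}l\lceil nB\rho^l\rceil=O(nB)$. ∎

## S.7 Proof of (4.1)

In this example, $\mu=O(1)$ and $n\nu$ is of order $L^3$. As in the proof of Theorem 4(iii), Lemma 2 gives
$$\hat\theta_{\rm S}-\theta_0=n^{-1/2}U_n^{-1}s_n+o_P(L^{3/2}/n). \tag{S.16}$$

For $j\ne1$ on the cycle, the $j$th row of $Z(\lambda_0)$ is
$$\big((1-\lambda_0^2)y_{j+1}-\lambda_0\varepsilon_j+\varepsilon_{j-1},\ \ 1-\lambda_0,\ \ \varepsilon_j-\lambda_0\varepsilon_{j-1}\big).$$
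Here $y_j=\sum_{l\ge0}\lambda_0^l\varepsilon_{j+l}$, with indices taken around the cycle. The other $L+1$ rows contribute $O_P(L^2/n)=o_P(1)$ to $U_n$. Covariances decay geometrically along the cycle, so
$$U_n\stackrel P\longrightarrow U=\begin{pmatrix}2&0&-2\lambda_0\\0&(1-\lambda_0)^2&0\\-2\lambda_0&0&1+\lambda_0^2\end{pmatrix},\qquad (U^{-1})_{11}=\frac{1+\lambda_0^2}{2(1-\lambda_0^2)}.$$

Let $E$ be the sum of the errors of the $L$ units outside the cycle. The first row of $Z(\lambda_0)$ is $-\lambda_0L(y_1,1,0)+O_P(L^{1/2})$, and $(S_0^\top\varepsilon)_1=-\lambda_0E+O_P(1)$. Both remainder bounds also hold in mean square.

The contribution of all other rows to $\sqrt n\,s_n$ is the form obtained with $\omega_1=0$ and $\omega_j=1$ for $j\ne1$. For these weights $k$ is bounded, so the contribution is $O_P(\sqrt n)$ by Lemma 1(i). Hence
$$\sqrt n\,s_n=\lambda_0^2LE\,(y_1,1,0)^\top+O_P(L+\sqrt n).$$
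The variable $E/\sqrt L$ is standard normal and independent of $y_1$, which converges in law to $N(0,(1-\lambda_0^2)^{-1})$. Substitution in (S.16) proves (4.1). ∎
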